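\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,geometry,mathtools,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{setting}[lemma]{Setting}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\Law}{\operatorname{Law}}

\begin{document}

\title{Hidden convexity of almost first order for discrete-time mean-field control with $C^{1,1}$ data and controlled Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper measures how far a discrete-time stochastic control system of mean-field type, with step $h$ and a nonconvex control set, is from being convex. The control enters the drift and the diffusion, and may use an initial randomization. The noise is Gaussian. The coefficients are bounded, $C^{1,1}$ in the state, and Lipschitz in time and in the law, for the metric defined by $C^{1,1}$ test functions. We also require either an initial density of bounded variation or nondegeneracy at the initial time. Under these conditions we prove that the system, its convexification in drift, covariance and running cost, and their continuous-time counterparts attain the same marginal laws and costs up to $O(h^{1-\varepsilon})$, for every $\varepsilon>0$. In particular, the Euler scheme and piecewise constant controls approximate the optimal cost with every order below one, although the value function need not be differentiable. The exponent in the theorem cannot exceed one, and without the condition at the initial time the error can be of order $\sqrt h$. The result is applied to a production and consumption problem.
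\end{abstract}

\tableofcontents

\section{Introduction}

Much of the theory of extremal problems rests on convexity. In deterministic continuous-time control it comes for free, because rapid switching between admissible velocities imitates their averages. This hidden convexity underlies Pontryagin's maximum principle. In discrete time the switching speed is limited, and Butkovskii \cite{butkovskii} showed that the maximum principle can fail. One response is to impose convexity, or directional convexity \cite{holtzman-halkin}. Another is to show that little convexity is lost when the step $h$ is small. This is the idea of Mordukhovich's approximate maximum principle \cite{mordukhovich}, and of the estimates of Grammel \cite{grammel} and Veliov \cite{veliov} for the distance between a deterministic discrete system and its convexification.

When the diffusion is controlled, switching does not average the diffusion coefficient. For this reason Peng's maximum principle \cite{peng} needs a second adjoint equation. Switching does average the covariance, so that hidden convexity survives in continuous time at the level of laws \cite{elkaroui,lacker}. We ask how much of it survives in discrete time.

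The natural benchmark is order one. This is the weak order of the Euler scheme for smooth uncontrolled equations \cite{talay}, and the order for deterministic control problems with semiconcave data \cite{capuzzo}. In the stochastic case, however, the usual proof needs four derivatives of the value function. Even for smooth data, that function is in general only Lipschitz and semiconcave.

The following works are closest to ours:
\begin{itemize}
\item Ahmadova and Mahmudov \cite{ahmadova} study the maximum principle for discrete-time mean-field systems whose coefficients have Lipschitz derivatives in the state. They point to the failure of hidden convexity for the It\^o integral, and they assume that drift, diffusion and running cost range over a convex set. Their system is our starting point.
\item For Lipschitz data, Krylov \cite{krylov99} proved that piecewise constant controls lose at most $O(h^{1/6})$. Jakobsen, Picarelli and Reisinger \cite{jpr} improved this to $O(h^{1/4})$. Bokanowski, Chassagneux, Li and Reisinger \cite{bclr} obtained $O(h^{1/4})$ for Euler approximations of path-dependent mean-field problems.
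\item Reisinger, Stockinger, Tsianni and Zhang \cite{rstz} obtained order $1/2$ for linear-convex mean-field problems. They also obtained order one under the hypothesis that the value functions are sufficiently regular.
\end{itemize}

We make no hypothesis on the value function or on optimal controls. We assume Gaussian noise, and bounded coefficients that are $C^{1,1}$ in the state and Lipschitz in time and in the law for the metric \eqref{metric}. We also assume an initial density of bounded variation or nondegeneracy at the initial time, and we allow an initial randomization. Our contributions are the following:
\begin{itemize}
\item Under these assumptions, convexifying the drift, covariance and running cost changes the attainable marginal laws and costs by $O(h^{1-\varepsilon})$, for every $\varepsilon>0$.
\item The same bound holds for the passage to continuous time, and for the restriction of a continuous-time system to piecewise constant controls.
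\item The exponent in our theorem cannot exceed one. Without the $C^{1,1}$ condition, or without the condition at the initial time, the error can be of order $\sqrt h$.
\end{itemize}
We do not prove the estimate with $\varepsilon=0$.

The proof builds on Krylov's method of shaking the coefficients and mollifying \cite{krylov99,krylov00}. The integration of a mollification error against a density has a precedent in the $L^1$ estimates of Lin and Tadmor \cite{lin-tadmor} for first-order equations. Three further steps allow us to mollify at a scale close to $\sqrt h$ and to pay only the square of that scale. First, the Euler--Maclaurin series turns the consistency error into a change of the mollifier that is almost positive. Second, the mollifier is transported by the linearized flow. Third, the difference between an Euler step and an exact step is cancelled by a random change of the covariance of the mollifier.

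Section \ref{sec:math} fixes the notation, and Section \ref{sec:main} states the theorem. Section \ref{sec:perturbed} introduces the perturbed value functions used in the proof, which occupies Section \ref{sec:proof}. Section \ref{sec:sharp} contains the examples, and Section \ref{sec:app} gives an application.

\section{Mathematical description}\label{sec:math}

\begin{setting}\label{setting}
Let $T>0$ and $n,d,N\in\mathbb N$. Put $h=T/N$, $t_k=kh$ and $[t]=h\lfloor t/h\rfloor$. We write $|\cdot|$ for the Euclidean norm, $I$ for the unit matrix, and $A:B=\operatorname{tr}(A^\intercal B)$.

A probability space carries three independent objects: a standard Brownian motion $w=(w^1,\dots,w^d)$, an initial value $\xi\in\R^n$ with law $\mu_0$ and $\E|\xi|^2<\infty$, and a variable $\zeta$ uniformly distributed on $[0,1]$. Let $\mathfrak F_t=\sigma\{\xi,\zeta,w(s):s\le t\}$ and $w_h(t)=w(t+h)-w(t)$. We use the convention $w^0(t)=t$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$.

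Let $U$ be a nonempty Borel subset of a Euclidean space. A \emph{control} is a progressively measurable $U$-valued process $u$. It is \emph{held} if $u(t)=u([t])$ for all $t$.

For a differentiable function $g$ on $\R^n$, and for probability measures with finite first moments, define
\begin{equation}\label{metric}
\|g\|_*=\max\{\sup|g_x|,\operatorname{Lip}(g_x)\},\qquad
\dd(\mu,\nu)=\sup_{\|g\|_*\le1}\int g\,d(\mu-\nu).
\end{equation}
\end{setting}

Clearly $|\E X-\E Y|\le\dd(\Law X,\Law Y)\le\E|X-Y|$. If $X$ is an It\^o process with bounded drift and diffusion, then Taylor's formula at $X(s)$ gives
\begin{equation}\label{lawlip}
\dd(\Law X(t),\Law X(s))\le C|t-s|.
\end{equation}

\section{Statement of main results}\label{sec:main}

Write $\mu(t)=\Law x(t)$. The \emph{discrete system} (D) is
\begin{equation}\label{discrete}
\begin{cases}
x(t+h)=x(t)+hf(t,x(t),\mu(t),u(t))+\displaystyle\sum_{j=1}^d\sigma^j(t,x(t),\mu(t),u(t))\,w_h^j(t),\\
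x(0)=\xi,\qquad t=t_0,\dots,t_{N-1},
\end{cases}
\end{equation}
with held controls and the cost
\begin{equation}\label{cost}
\mathfrak J(u)=\E\varphi(x(T),\mu(T))+h\,\E\sum_{k=0}^{N-1}l(t_k,x(t_k),\mu(t_k),u(t_k)).
\end{equation}
Put $\sigma^0=f$ and $\sigma=(\sigma^1,\dots,\sigma^d)$. The \emph{continuous system} (C) is
\begin{equation}\label{continuous}
dx(t)=\sum_{j=0}^d\sigma^j(t,x(t),\mu(t),u(t))\,dw^j(t),\qquad x(0)=\xi,
\end{equation}
with all controls admitted and with $h\sum_k$ in \eqref{cost} replaced by $\int_0^Tdt$. The \emph{sampled system} (S) is the continuous system restricted to held controls.

Each of these systems has a \emph{convexification}. Let $K=n+n(n+1)/2+2$. A control value now consists of points $v_1,\dots,v_K\in U$ and weights $\lambda_i\ge0$ with sum one. The Brownian motion has dimension $Kd$, and the coefficients are
\[
\overline f=\sum_i\lambda_if(\cdot,v_i),\qquad
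\overline l=\sum_i\lambda_il(\cdot,v_i),\qquad
\overline\sigma=\big(\sqrt{\lambda_1}\,\sigma(\cdot,v_1),\dots,\sqrt{\lambda_K}\,\sigma(\cdot,v_K)\big).
\]
By Carath\'eodory's theorem, $(\overline f,\overline\sigma\,\overline\sigma^\intercal,\overline l)$ ranges over the convex hull of $(f,\sigma\sigma^\intercal,l)(t,x,\mu,U)$. We thus have six systems in all.

We use the following assumptions, with a constant $L\ge1$.
\begin{description}
\item[(A1)] The functions $f,\sigma,l$ are Borel and bounded by $L$. Each $\psi\in\{f,\sigma,l,\varphi\}$ satisfies
\[
|\psi(t,x,\mu,v)-\psi(t',x,\mu',v)|\le L\big(|t-t'|+\dd(\mu,\mu')\big).
\]
\item[(A2)] Each $\psi\in\{f,\sigma,l,\varphi\}$ is differentiable in $x$, and $\|\psi(t,\cdot,\mu,v)\|_*\le L$.
\item[(A3)] At least one of the following holds:
\begin{itemize}
\item[(a)] $\mu_0$ has a density whose gradient is a measure of total variation at most $L$;
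\item[(b)] for $\mu_0$-almost every $x$ there are $v_1,\dots,v_n\in U$, not necessarily distinct, with $\sum_i\sigma\sigma^\intercal(0,x,\mu_0,v_i)\ge L^{-1}I$.
\end{itemize}
\end{description}
Under (A1) and (A2) each state equation has a unique solution. Lipschitz dependence on $\E x(t)$, as in \cite{ahmadova}, is covered by (A1). The convexified data satisfy the same assumptions.

\begin{theorem}\label{thm:main}
Assume Setting \ref{setting} and (A1)--(A3), and let $\varepsilon>0$. There is a constant $C$, depending only on $\varepsilon,n,d,T,L$ and $\E|\xi|$, with the following property. Take any two of the six systems. For every admissible control $u$ of the first there is an admissible control $u'$ of the second whose laws $\mu'(t_k)$ and cost $\mathfrak J'(u')$ satisfy
\begin{equation}\label{main}
\max_{0\le k\le N}\dd\big(\mu(t_k),\mu'(t_k)\big)+\big|\mathfrak J(u)-\mathfrak J'(u')\big|\le Ch^{1-\varepsilon}.
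\end{equation}
In particular, the infima of the six cost functionals differ by at most $Ch^{1-\varepsilon}$.
\end{theorem}

\begin{remark}
It is the covariance that must be convexified. Let $U=\{-1,1\}$, $\sigma=v$, $f=l=0$, $\xi=0$ and $\varphi=-\cos x$. The optimal cost is $-e^{-T/2}$ for every $h$. If the range of $\sigma$ itself is made convex, as assumption (A4) of \cite{ahmadova} requires, the optimal cost becomes $-1$. For the same phenomenon in continuous time, see \cite{bahlali}.
\end{remark}

\section{Perturbed value functions}\label{sec:perturbed}

The left side of \eqref{main} is bounded uniformly over all pairs of controls. We may therefore assume that $\varepsilon\le1/2$ and that $h$ is small. Put
\[
\theta=h^{-\varepsilon/12},\qquad \alpha=\theta^{11}h,\qquad \rho=\theta^{12}h=h^{1-\varepsilon}.
\]
Thus $\theta$ is large and $\theta^{12}\sqrt h\le1$. Constants $C$ depend only on the quantities listed in Theorem \ref{thm:main}. A quantity is \emph{negligible} if it is $O(h^p)$ for every $p$. We write $G_\Sigma$ for convolution with the centered Gaussian law of covariance $\Sigma$, and $G_\beta=G_{\beta I}$.

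Until Section \ref{sec:duality}, the coefficients do not depend on $\mu$. We extend them to $t\in\R$ by their values at $0$ and $T$. In place of the terminal cost we take functions $g_1,\dots,g_N$ on $\R^n$ with
\begin{equation}\label{gk}
g_k(0)=0,\qquad\sum_{k=1}^N\|g_k\|_*\le1,
\end{equation}
and we use the running cost
\[
c(t,x,v)=l(t,x,v)+h^{-1}g_k(x)\quad\text{for }t\in[t_{k-1},t_k),\qquad c=0\quad\text{for }t\notin[0,T).
\]
Note that $\int\sup_v\|c(t,\cdot,v)\|_*\,dt\le C$. If $X$ is an It\^o process with bounded coefficients, $u$ is any control and $t,t'\le0$, then
\begin{equation}\label{shift}
\Big|\E\int_0^\infty\big[c(t+r,X(r),u(r))-c(t'+r,X(r),u(r))\big]dr\Big|\le C|t-t'|.
\end{equation}
For the term $l$ this follows from (A1). For the terms $g_k$ it follows from \eqref{lawlip} after a change of the time variable.

For an initial point $(t,x)\in\R\times\R^n$, consider
\begin{equation}\label{perturbed}
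dX(r)=\sum_{j=0}^d\Big(\sigma^j\big(t+\kappa(r),X(\kappa(r)),u(r)\big)+\delta^j(r)\Big)dw^j(r),\qquad X(0)=x.
\end{equation}
Here $u$ and the perturbation $\delta$ are progressively measurable for the filtration of $w$, and $\|\delta\|^2\coloneqq\E\int_0^\infty|\delta|^2dr<\infty$. In type C, $\kappa(r)=r$ and $u$ is arbitrary. In type S, $\kappa(r)=r$ and $u$ is held. In type D, $\kappa(r)=[r]$ and $u$ is held. Define
\begin{gather*}
\mathcal I(t,x;u,\delta)=\E\int_0^\infty c(t+r,X(r),u(r))\,dr,\\
V(t,x)=\inf_u\mathcal I(t,x;u,0),\qquad
W(t,x)=\inf_{u,\delta}\big\{\mathcal I(t,x;u,\delta)+\rho^{-1}\|\delta\|^2\big\}.
\end{gather*}
A subscript indicates the type, and a bar indicates the convexification.

\begin{lemma}\label{lem:basic}
Under (A1) and (A2), the following hold for each type.
\begin{enumerate}
\item[(i)] For $t\ge-1$, the functions $V(t,\cdot)$ and $W(t,\cdot)$ are $C_0$-Lipschitz, and their distributional Hessians are at most $C_0I$, for a constant $C_0$. Moreover, $V-C\rho\le W\le V$.
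\item[(ii)] $|V(t,x)-V(t',x)|\le C|t-t'|$ for $t,t'\in[-1,0]$.
\item[(iii)] $W$ is Borel, vanishes for $t\ge T$, and satisfies $|W(t,x)|\le C(1+|t|+|x|)$.
\item[(iv)] For every $(t,x)$, every constant control $v$ and every $\delta$,
\begin{equation}\label{dpp}
W(t,x)\le\E\Big[\int_0^h\big(c(t+r,X(r),v)+\rho^{-1}|\delta(r)|^2\big)dr+W(t+h,X(h))\Big].
\end{equation}
The same holds for $V$ with $\delta=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $u$, and indicate by a superscript the datum that is varied. The Burkholder and Gronwall inequalities give, uniformly for $r\le T+1$,
\begin{gather*}
\|X^{x+z}-X^x\|_4\le C|z|,\qquad\|X^{x+z}+X^{x-z}-2X^x\|_2\le C|z|^2,\\
\|X^\delta-X^0\|_2\le C\|\delta\|,\qquad\|X^t-X^{t'}\|_2\le C|t-t'|.
\end{gather*}
The constants in the first line do not depend on $\delta$, which cancels from the equations for the differences. Hence, for $t\ge-1$, the function $\mathcal I$ is Lipschitz and semiconcave in $x$, uniformly in $(u,\delta)$. Both properties pass to infima. We also obtain
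\begin{equation}\label{deltastable}
|\mathcal I(t,x;u,\delta)-\mathcal I(t,x;u,0)|\le C\|\delta\|\le C^2\rho+\rho^{-1}\|\delta\|^2.
\end{equation}
This proves (i). Part (ii) follows from the estimate for $X^t-X^{t'}$ and \eqref{shift}.

The function $\mathcal I$ is continuous in $(t,x)$, so $W$ is upper semicontinuous. Since the coefficients are bounded, $\E|X(r)|\le|x|+C(1+r)+C(1+r)^{1/2}\|\delta\|$. Young's inequality now gives the growth bound in (iii).

For (iv), partition $\R^n$ into countably many small cubes and choose a nearly optimal pair $(u,\delta)$ at time $t+h$ for one point of each cube. After time $h$, use the pair of the cube containing $X(h)$, driven by $w(h+\cdot)-w(h)$. For fixed $t$, the function $\mathcal I(t+h,\cdot\,;u,\delta)$ is Lipschitz uniformly in $(u,\delta)$, so \eqref{dpp} follows as the cubes shrink.
\end{proof}

Write $\langle V\rangle=\int V(0,x)\,\mu_0(dx)$. The next lemma is the only place where (A3) is used.

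\begin{lemma}\label{lem:initial}
Under (A1)--(A3), for each type, $\displaystyle\langle V\rangle\le\int G_\alpha V(0,\cdot)\,d\mu_0+C\alpha$.
\end{lemma}

\begin{proof}
Put $\psi=V(0,\cdot)$. In case (a), use $G_\alpha\psi-\psi=\frac12\int_0^\alpha\Delta G_\beta\psi\,d\beta$, where $\Delta$ is the Laplacian. One integration by parts gives $|\int\Delta G_\beta\psi\,d\mu_0|\le C_0L$.

In case (b), fix $x$, and let $s$ be the smallest multiple of $h$ with $s\ge L\alpha$. Start from $(-ns,x)$ and apply $v_1,\dots,v_n$ in turn, each for a time $s$. Then $\|X(ns)-x-Z\|_2\le C\alpha$, where $Z$ is centered Gaussian with covariance $s\sum_i\sigma\sigma^\intercal(0,x,v_i)\ge\alpha I$. There is no running cost before time $0$, so Lemma \ref{lem:basic} gives
\[
\psi(x)\le V(-ns,x)+C\alpha\le\E\psi(x+Z)+C\alpha.
\]
In law, $Z$ is the sum of a centered Gaussian vector with covariance $\alpha I$ and an independent centered vector with variance $O(\alpha)$. Semiconcavity therefore yields $\E\psi(x+Z)\le G_\alpha\psi(x)+C\alpha$.
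\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

For a base point $(s,y,v)\in[-1,T+1]\times\R^n\times U$ we use the short-hand notation
\[
e^j=\sigma^j(s,y,v),\qquad A^j=\sigma_x^j(s,y,v),\qquad j=0,\dots,d.
\]
By (A1) and (A2), there is a constant $C_1$ such that
\begin{equation}\label{taylor}
\sum_{j=0}^d\big|\sigma^j(s+\tau,y+z,v)-e^j-A^jz\big|^2\le C_1(\tau^2+|z|^4).
\end{equation}

\subsection{Sampled and continuous systems}

Fix a base point and an invertible matrix $J$, and put $\Pi=1+|J|+|J^{-1}|$. We use coordinates $(\tau,z)$ for the point $(s+\tau,y+z)$, and write $\langle F,\phi\rangle=\int F\phi\,d\tau\,dz$. Let $P_r$ be the transition semigroup of $(\tau+r,Z(r))$, where
\[
dZ=\sum_{j=0}^d(e^j+A^jZ)\,dw^j,\qquad Z(0)=z.
\]
Let $\mathcal L$ be its generator and $\mathcal L^*$ the formal adjoint. Let $\Gamma$ be the density of $(\tau,z)=(\alpha\tau',\sqrt\alpha Jz')$, where $(\tau',z')$ is standard Gaussian in $\R^{1+n}$. Finally, put
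\[
\widehat c(\tau,z)=c(s+\tau,y+z,v)+C_1\rho^{-1}(\tau^2+|z|^4).
\]
The next lemma converts the one-step inequality \eqref{dpp} into an infinitesimal one.

\begin{lemma}\label{lem:bernoulli}
Under (A1) and (A2),
\[
\langle W_S,\mathcal L^*\Gamma\rangle+\langle\widehat c,\Gamma\rangle\ge-Ch\,\Pi^C(1+|y|).
\]
\end{lemma}

\begin{proof}
By \eqref{taylor}, the process $y+Z$ solves \eqref{perturbed} of type S from $(s+\tau,y+z)$, with $|\delta(r)|^2\le C_1((\tau+r)^2+|Z(r)|^4)$. Hence \eqref{dpp} gives
\begin{equation}\label{R}
R\coloneqq P_hW_S-W_S+\int_0^hP_r\widehat c\,dr\ge0\qquad\text{everywhere}.
\end{equation}

Write $F\lesssim\beta$ if $|F|\le C\beta\,\Pi^C(1+|\tau'|+|z'|)^C$. In the variables $(\tau',z')$,
\[
\alpha\mathcal L=\partial_{\tau'}+\sqrt\alpha\,\tilde e^{\,0}\cdot\nabla_{z'}+\frac12\sum_{j=1}^d\tilde e^{\,j}(\tilde e^{\,j})^\intercal:D^2_{z'},\qquad
\tilde e^{\,j}=J^{-1}(e^j+\sqrt\alpha A^jJz').
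\]
Put $\mathcal D=h\mathcal L^*$. For each fixed $m$, it follows that $\mathcal D^m\Gamma=Q_m\Gamma$, where $Q_m$ is a polynomial with
\begin{equation}\label{Qm}
Q_m\lesssim(h/\alpha)^m=\theta^{-11m}.
\end{equation}
Lemma \ref{lem:basic}(iii), condition \eqref{gk} and the inequality $h\le\rho$ give
\begin{equation}\label{crude}
P_r\big(|W_S|+h|\widehat c|\big)\lesssim1+|y|\quad(0\le r\le h),\qquad R\lesssim1+|y|.
\end{equation}

If $\phi$ is a polynomial multiple of $\Gamma$ and $F$ is Borel with polynomial growth, then
\begin{equation}\label{kolmogorov}
\langle P_rF,\phi\rangle=\langle F,\phi\rangle+\int_0^r\langle P_{r'}F,\mathcal L^*\phi\rangle\,dr'.
\end{equation}
For $F\in C_c^\infty$ this is Kolmogorov's backward equation, integrated by parts. It extends to general $F$ because both sides are integrals of $F$ against finite signed measures with moments of all orders.

Choose $M\ge1$, depending only on $\varepsilon$, such that $\theta^{-11(M+1)}\le h^2$. Let $p$ be the Taylor polynomial of degree $M$ of $\lambda/(e^\lambda-1)$, and put $\widetilde\Gamma=p(\mathcal D)\Gamma$. Iterating \eqref{kolmogorov} and using \eqref{Qm} and \eqref{crude}, we obtain
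\[
\langle R,\widetilde\Gamma\rangle=\Big\langle W_S,\sum_{m=1}^M\frac{\mathcal D^m}{m!}\widetilde\Gamma\Big\rangle+h\Big\langle\widehat c,\sum_{m=0}^M\frac{\mathcal D^m}{(m+1)!}\widetilde\Gamma\Big\rangle+O\big(h^2\Pi^C(1+|y|)\big).
\]
Up to terms of degree greater than $M$,
\[
p(\lambda)\sum_{m=1}^M\frac{\lambda^m}{m!}=\lambda,\qquad p(\lambda)\sum_{m=0}^M\frac{\lambda^m}{(m+1)!}=1.
\]
A second use of \eqref{Qm} and \eqref{crude} therefore gives
\begin{equation}\label{identity}
\langle R,\widetilde\Gamma\rangle=h\langle W_S,\mathcal L^*\Gamma\rangle+h\langle\widehat c,\Gamma\rangle+O\big(h^2\Pi^C(1+|y|)\big).
\end{equation}

It remains to use the sign in \eqref{R}. Since $p(0)=1$, we have $\widetilde\Gamma=(1+Q)\Gamma$ with $Q\lesssim\theta^{-11}$. Every real number $Q$ satisfies $1+Q\ge-|Q|^{M+1}$. Thus
\[
\langle R,\widetilde\Gamma\rangle\ge-\langle R,|Q|^{M+1}\Gamma\rangle\ge-Ch^2\Pi^C(1+|y|).
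\]
Combine this with \eqref{identity} and divide by $h$.
\end{proof}

\begin{lemma}\label{lem:SC}
Under (A1) and (A2), for all $x\in\R^n$,
\[
G_\alpha V_S(0,\cdot)(x)\le\overline V_C(0,x)+C\rho(1+|x|).
\]
\end{lemma}

\begin{proof}
Let $Y(s)$, $-\rho\le s\le T+\rho$, be a trajectory of the convexified continuous system with $Y(-\rho)=x$ and control $u=(\lambda_i,v_i)_{i\le K}$. Let $J(s)$ solve the equation linearized along $Y$, with $J(-\rho)=I$. Both $J$ and $J^{-1}$ solve linear equations with bounded coefficients, so all their moments are bounded.

Let $\Gamma_s$ be the density of $(s+\alpha\tau',Y(s)+\sqrt\alpha J(s)z')$, given the path. Let $\mathcal L_{s,i}$ and $\widehat c_{s,i}$ correspond to the base point $(s,Y(s),v_i(s))$. For fixed $(\tau',z')$, the process $(s+\alpha\tau',Y(s)+\sqrt\alpha J(s)z')$ has at time $s$ exactly the drift and covariance of the operator $\sum_i\lambda_i\mathcal L_{s,i}$. It\^o's formula, averaged over $(\tau',z')$, gives
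\[
\E\langle F,\Gamma_{T+\rho}\rangle-\langle F,\Gamma_{-\rho}\rangle=\E\int_{-\rho}^{T+\rho}\sum_i\lambda_i\langle F,\mathcal L_{s,i}^*\Gamma_s\rangle\,ds
\]
for $F\in C_c^\infty$. As in \eqref{kolmogorov}, this identity extends to $F=W_S$. By Lemma \ref{lem:bernoulli},
\begin{equation}\label{verification}
\langle W_S,\Gamma_{-\rho}\rangle\le\E\langle W_S,\Gamma_{T+\rho}\rangle+\E\int_{-\rho}^{T+\rho}\sum_i\lambda_i\langle\widehat c_{s,i},\Gamma_s\rangle\,ds+Ch(1+|x|).
\end{equation}

The region $|\tau|>\rho$ corresponds to $|\tau'|>\theta$. Its contribution to each term of \eqref{verification} is a negligible multiple of $1+|x|$. The terminal term is therefore of this size, because $W_S$ vanishes after time $T$. By Lemma \ref{lem:basic}(i) and (ii), the left side is at least $G_\alpha V_S(0,\cdot)(x)-C\rho(1+|x|)$.

In the integral, the penalty contributes at most $C\alpha^2/\rho\le C\rho$. The spatial displacement is centered, so its removal from $c$ costs at most $C\alpha$. By \eqref{shift}, removal of the time displacement costs at most $C\rho(1+|x|)$. What remains is the cost of $u$ from $(-\rho,x)$. Take the infimum over $u$ and apply Lemma \ref{lem:basic}(ii) to $\overline V_C$.
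\end{proof}

\subsection{Sampled and discrete systems}

The Hessians of the value functions need not be bounded below. We shall control their negative part by the Laplacian. Let $\psi$ be $C_0$-Lipschitz with $D^2\psi\le C_0I$. Put
\[
\Lambda(y,\Sigma)=G_\Sigma\psi(y),\qquad\mathcal S=\{\Sigma=\Sigma^\intercal:\ \theta^{10}hI\le\Sigma\le\theta^{12}hI\}.
\]
The symbols $\nabla$, $D$ and $\Delta$ act on $y$. Recall that $\partial_\Sigma\Lambda=\frac12D^2\Lambda$.

\begin{lemma}\label{lem:hessian}
Let $\Sigma\in\mathcal S$ and $\mathcal N=1+nC_0-\Delta\Lambda(y,\Sigma)$. Then $1\le\mathcal N\le Ch^{-1/2}$. If $|y'-y|\le\theta^2\sqrt h$ and $\Sigma'$ is symmetric with $|\Sigma'-\Sigma|\le\theta^2h$, then
\[
|D^{2+m}\Lambda(y',\Sigma')|\le C(\theta^4\sqrt h)^{-m}\mathcal N\quad(m=0,1,2),\qquad
-\Delta\Lambda(y',\Sigma')\ge\tfrac12\mathcal N-C.
\]
\end{lemma}

\begin{proof}
The measure $\nu=(1+nC_0)\,dx-\Delta\psi$ satisfies $\nu\ge dx$ and $|D^2\psi|\le C\nu$, because $C_0I\,dx-D^2\psi$ is positive semidefinite. Let $\gamma$ and $\gamma'$ be the Gaussian densities with parameters $(y,\Sigma)$ and $(y',\Sigma')$. Then $\mathcal N=\int\gamma\,d\nu\ge1$. The Lipschitz bound on $\psi$ shows that $\mathcal N\le Ch^{-1/2}$, and that $\nu$ gives mass at most $C$ to each unit ball.

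Consider the ellipsoid $|\Sigma^{-1/2}(x-y)|\le\theta$. Since $\Sigma\ge\theta^{10}hI$, on this set we have
\[
\gamma'/\gamma=1+O(\theta^{-2}),\qquad|D^m\gamma'|\le C(\theta^4\sqrt h)^{-m}\gamma.
\]
Outside it, $\gamma$ and $|D^m\gamma'|$ are at most $Ch^{-C}e^{-\theta^2/8}e^{-|x-y|^2/8}$, whose $\nu$-integral is negligible. Integration against $\nu$ proves both assertions.
\end{proof}

Fix a base point $(s,y,v)$ and a matrix $\Sigma\in\mathcal S$. Write $w^j$ for $w^j(h)$, so that $w^0=h$, and put
\begin{gather*}
y^+=y+\sum_{j=0}^de^jw^j,\qquad B=I+\sum_{j=0}^dA^jw^j,\qquad\Sigma^+=B\Sigma B^\intercal,\\
q(r)=\sum_{j=0}^d\sum_{i=1}^dA^je^i\int_0^rw^i(r')\,dw^j(r'),\qquad
\Theta=h\operatorname{sym}\sum_{i,j=1}^dw^i\,(A^je^i)(e^j)^\intercal.
\end{gather*}
Here $\operatorname{sym}$ denotes the symmetric part. The vector $q=q(h)$ is a correction of Milstein type to the Euler step. Let
\[
\mathcal E=\{|w(h)|\le\theta\sqrt h,\ |q|\le\theta h\}.
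\]
Since $\|q\|_p\le C_ph$ for every $p$, the complement of $\mathcal E$ has negligible probability. The next lemma exchanges the displacement $q$ for the change $\Theta$ of the covariance. A small additional decrease of the covariance absorbs the errors.

\begin{lemma}\label{lem:step}
For $a,b\in\{0,1\}$,
\[
\E\big[1_{\mathcal E}\Lambda(y^++aq,\Sigma^+)\big]\le\E\big[1_{\mathcal E}\Lambda\big(y^++bq,\ \Sigma^++(a-b)\Theta-\theta^9h^2I\big)\big]+C\theta^9h^2.
\]
\end{lemma}

\begin{proof}
On $\mathcal E$ we have
\[
|y^+-y|\le C\theta\sqrt h,\qquad|\Sigma^+-\Sigma|\le C\theta^{13}h^{3/2}\le C\theta h,\qquad|\Theta|+\theta^9h^2\le C\theta h^{3/2}.
\]
Lemma \ref{lem:hessian} thus applies at all the points involved and on the segments between them. Let $\Lambda^+$ denote evaluation at $(y^+,\Sigma^+)$. By Taylor's formula, on $\mathcal E$ the right integrand minus the left integrand equals
\begin{equation}\label{difference}
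(a-b)\Big(\tfrac12\Theta:D^2\Lambda^+-q\cdot\nabla\Lambda^+\Big)-\tfrac12\theta^9h^2\Delta\Lambda^++O(\theta^2h^2\mathcal N).
\end{equation}

We show that the first term has a small mean. Conditioning on the endpoint of the Brownian path gives
\[
\E\{q\mid w(h)\}=\frac12\sum_{i,j=1}^dA^je^i\,(w^iw^j-h1_{\{i=j\}})+\frac h2\sum_{i=1}^dA^0e^iw^i.
\]
Let $\chi$ be a smooth cutoff function of $w(h)$, equal to one for $|w(h)|\le\theta\sqrt h/2$, supported in $|w(h)|\le\theta\sqrt h$, and with gradient $O(h^{-1/2})$. Then $F=\chi\nabla\Lambda^+$ is a smooth function of $w(h)$. Gaussian integration by parts yields
\[
\E[q\cdot F]=\frac h2\sum_{i,j=1}^d\E\big[w^i\,A^je^i\cdot\partial_jF\big]+\frac{h^2}2\sum_{i=1}^d\E\big[A^0e^i\cdot\partial_iF\big].
\]
On the support of $\chi$ we have $|\partial_j\Sigma^+|\le C\theta^{12}h$. By the chain rule and Lemma \ref{lem:hessian},
\[
\partial_j(\nabla\Lambda^+)=D^2\Lambda^+e^j+O(\theta^8\sqrt h\,\mathcal N).
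\]
The terms containing $\partial_j\chi$ are negligible, and so is the effect of replacing $\chi$ by $1_{\mathcal E}$, because $|\nabla\Lambda|\le C$ and $\mathcal N\le Ch^{-1/2}$. Hence
\[
\E[1_{\mathcal E}\,q\cdot\nabla\Lambda^+]=\tfrac12\E[1_{\mathcal E}\,\Theta:D^2\Lambda^+]+O(\theta^8h^2\mathcal N).
\]
By the last assertion of Lemma \ref{lem:hessian}, the expectation of \eqref{difference} over $\mathcal E$ is at least
\[
\tfrac18\theta^9h^2\mathcal N-C\theta^8h^2\mathcal N-C\theta^9h^2.
\]
As $\theta$ is large, the first term dominates the second.
\end{proof}

\begin{lemma}\label{lem:SD}
Under (A1) and (A2), for all $x\in\R^n$,
\begin{align*}
G_\alpha V_S(0,\cdot)(x)&\le V_D(0,x)+C\rho(1+|x|),\\
G_\alpha V_D(0,\cdot)(x)&\le V_S(0,x)+C\rho(1+|x|).
\end{align*}
\end{lemma}

\begin{proof}
For the first inequality take $(a,b)=(1,0)$, $W=W_S$ and $V=V_D$. For the second take $(a,b)=(0,1)$, $W=W_D$ and $V=V_S$. Put $\Lambda_k(y,\Sigma)=G_\Sigma W(t_k,\cdot)(y)$.

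\emph{One step.} For a base point $(t_k,y,v)$ and $0\le r\le h$, let
\[
X^{a,z}(r)=y+z+\sum_{j=0}^d(e^j+A^jz)w^j(r)+aq(r).
\]
By \eqref{taylor}, $X^{0,z}$ solves \eqref{perturbed} of type D with $|\delta|\le C|z|^2$. The $j$th coefficient of $X^{1,z}$ is $e^j+A^j\tilde z(r)$, where $\tilde z(r)=z+\sum_{i=1}^de^iw^i(r)$. Moreover,
\[
\|X^{1,z}(r)-y-\tilde z(r)\|_4\le C(h+|z|\sqrt h).
\]
Hence $X^{1,z}$ solves \eqref{perturbed} of type S with $\|\delta(r)\|_2\le C(h+|z|^2)$.

Insert $X^{a,z}$ into \eqref{dpp}, and average over a centered Gaussian $z$ with covariance $\Sigma\in\mathcal S$. After this averaging, $X^{a,z}(r)-y$ has mean $O(h)$ and second moment $O(\rho)$. Since $X^{a,z}(h)=y^++aq+Bz$, we obtain
\begin{equation}\label{onestep}
\Lambda_k(y,\Sigma)\le\int_{t_k}^{t_{k+1}}c(t,y,v)\,dt+\E\Lambda_{k+1}(y^++aq,\Sigma^+)+C\rho\big(h+\|g_{k+1}\|_*\big).
\end{equation}

\emph{The center and the covariance.} Let $u$ be a held control. Define $Y$ by $Y(0)=x$, letting it follow $X^{b,0}$ on $[t_k,t_{k+1}]$ with the base point $(t_k,Y(t_k),u(t_k))$ and the noise $w(t_k+\cdot)-w(t_k)$. This is a perturbed trajectory of the type that defines $V$, with $\|\delta\|\le Ch$. By \eqref{deltastable} and Taylor's formula,
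\begin{equation}\label{reference}
\sum_{k=0}^{N-1}\E\int_{t_k}^{t_{k+1}}c(t,Y(t_k),u(t_k))\,dt\le\mathcal I(0,x;u,0)+Ch.
\end{equation}

Let $\mathcal E_k$, $B_k$ and $\Theta_k$ belong to step $k$. In $B_k$ and $\Theta_k$, replace $w_h(t_k)$ by zero whenever its norm exceeds $\theta\sqrt h$. This changes nothing on $\mathcal E_k$, and the increment remains centered. Define
\[
\Sigma_0=\alpha I,\qquad\Sigma_{k+1}=B_k\Sigma_kB_k^\intercal+(a-b)\Theta_k-\theta^9h^2I,\qquad J_k=B_{k-1}\cdots B_0,
\]
and put $H_k=\Sigma_k-\alpha J_kJ_k^\intercal$. Then $H_k$ satisfies the same recursion as $\Sigma_k$, with $H_0=0$.

The matrices $B_k^{\pm1}-I$ have conditional mean $O(h)$ and conditional $L^p$ norm $O(\sqrt h)$. The matrix $\Theta_k$ is conditionally centered, with conditional $L^p$ norm $O(h^{3/2})$. The discrete Burkholder and Gronwall inequalities give, for every $p$,
\[
\big\|\max_k(|J_k|+|J_k^{-1}|)\big\|_p\le C_p,\qquad\big\|\max_k|H_k|\big\|_p\le C_p\theta^9h.
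\]
We have $\Sigma_k\in\mathcal S$ whenever $|J_k|^2\le\theta/2$, $|J_k^{-1}|^2\le\theta/2$ and $|H_k|\le\theta^{10}h$. Let
\[
\Omega_k=\mathcal E_0\cap\dots\cap\mathcal E_{k-1}\cap\{\Sigma_0,\dots,\Sigma_k\in\mathcal S\}\in\mathfrak F_{t_k}.
\]
By Markov's inequality, the complement of $\Omega_N$ has negligible probability.

\emph{Summation.} Put $\Upsilon_k=\E[1_{\Omega_k}\Lambda_k(Y(t_k),\Sigma_k)]$. On $\Omega_k$, apply \eqref{onestep} and then Lemma \ref{lem:step} with $\psi=W(t_{k+1},\cdot)$, conditionally on $\mathfrak F_{t_k}$. All the integrands are $O(1+|x|)$ in $L^2$. Changing the indicators on events of negligible probability therefore costs a negligible multiple of $1+|x|$, and
\[
\Upsilon_k\le\Upsilon_{k+1}+\E\int_{t_k}^{t_{k+1}}c(t,Y(t_k),u(t_k))\,dt+C\rho\big(h+\|g_{k+1}\|_*\big)+Ch^2(1+|x|).
\]
Now $\Upsilon_N=0$ and $\Upsilon_0=G_\alpha W(0,\cdot)(x)$. Sum over $k$, use \eqref{gk} and \eqref{reference}, and take the infimum over $u$. Lemma \ref{lem:basic}(i) completes the proof.
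\end{proof}

\subsection{Duality analysis}\label{sec:duality}

\begin{lemma}\label{lem:values}
Under (A1)--(A3), for coefficients independent of $\mu$, the six numbers $\langle V\rangle$ differ by at most $C\rho$, uniformly over the functions $g_k$ satisfying \eqref{gk}.
\end{lemma}

\begin{proof}
The inclusions between the classes of controls give $\overline V_C\le V_C\le V_S$ and $\overline V_C\le\overline V_S\le V_S$. Lemmas \ref{lem:initial} and \ref{lem:SC} give $\langle V_S\rangle\le\langle\overline V_C\rangle+C\rho$. Lemmas \ref{lem:initial} and \ref{lem:SD} give $|\langle V_S\rangle-\langle V_D\rangle|\le C\rho$. Applied to the convexified data, they also give $|\langle\overline V_S\rangle-\langle\overline V_D\rangle|\le C\rho$.
\end{proof}

We can now return to the mean-field problem and prove Theorem \ref{thm:main}. We interpolate discrete trajectories as It\^o processes with coefficients constant on each step. By (A1), (A2) and \eqref{lawlip}, replacing the sum in \eqref{cost} by the corresponding integral changes the cost by $O(h)$.

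Let $u$ be a control of the first system, with state $x$ and laws $\mu(t)$. Freeze these laws in the coefficients of both systems. By \eqref{lawlip}, the frozen coefficients satisfy (A1)--(A3) with a constant that does not depend on $u$. The pair $(x,u)$ solves the first frozen system.

For a control $v$ of the second frozen system, let $x^v$ be its state. Let $\ell(v)$ be its expected running cost minus that of $(x,u)$. Let $\mathcal K$ be the set of all $\pi=(g_0,g_1,\dots,g_N)$, where $g_0\in[-1,1]$ and $g_1,\dots,g_N$ satisfy \eqref{gk}. Define
\[
\Xi(v,\pi)=g_0\,\ell(v)+\sum_{k=1}^N\big(\E g_k(x^v(t_k))-\E g_k(x(t_k))\big).
\]

Fix $\pi$, and form the cost $c$ of Section \ref{sec:perturbed} with $g_0l$ in place of $l$. By \eqref{lawlip}, $\Xi(v,\pi)$ is the difference of the expected $c$-costs of $v$ and $u$, up to $O(h)$. For each frozen system, the infimum of that cost is $\langle V\rangle$. Indeed, the lower bound follows by conditioning on $(\xi,\zeta)$, and the upper bound by the selection used for \eqref{dpp}. Lemma \ref{lem:values} therefore gives
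\[
\sup_{\pi\in\mathcal K}\inf_v\Xi(v,\pi)\le C\rho.
\]

The set $\mathcal K$ is convex and compact for locally uniform convergence, and each $\Xi(v,\cdot)$ is affine and continuous on it. The family of these functions is convex. To mix $v_1$ and $v_2$ with weights $\lambda$ and $1-\lambda$, use $v_1$ with the randomizer $\zeta/\lambda$ when $\zeta<\lambda$, and otherwise use $v_2$ with $(\zeta-\lambda)/(1-\lambda)$. For a convex family of continuous affine functions on a compact convex set, the minimax theorem \cite{fan} permits the interchange of infimum and supremum. Hence some control $u'$ satisfies
\begin{equation}\label{frozen}
|\ell(u')|+\max_k\dd\big(\Law x^{u'}(t_k),\mu(t_k)\big)=\sup_{\pi\in\mathcal K}\Xi(u',\pi)\le C\rho.
\end{equation}

Finally, let $x'$ be the state of the second mean-field system under $u'$, with laws $\mu'(t)$. By \eqref{frozen} and \eqref{lawlip},
\[
\dd(\mu'(t),\mu(t))\le\|x'(t)-x^{u'}(t)\|_2+C\rho,\qquad0\le t\le T.
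\]
The Lipschitz conditions and Gronwall's inequality give $\sup_t\|x'(t)-x^{u'}(t)\|_2\le C\rho$. Thus the laws and the running costs of $u$ and $u'$ differ by at most $C\rho$. The terminal costs differ by at most $2L\,\dd(\mu'(T),\mu(T))$. Since $\rho=h^{1-\varepsilon}$, this proves \eqref{main}. \qed

\section{Sharpness of the result}\label{sec:sharp}

In this section $c_0$ denotes a positive constant, and $h$ is small.

\begin{example}[The exponent cannot exceed one]
Let $n=d=1$, $T=1/4$, $\xi=0$ and $U=\{1,3\}$. Put $\phi(t,x)=e^t\cos x$ and
\[
f=0,\qquad\sigma=\sqrt v,\qquad l=(v/2-1)\phi,\qquad\varphi=\phi(T,\cdot).
\]
Then (A1)--(A3) hold. By It\^o's formula, every control of (C) has cost $1$. In the convexified discrete system, equal weights on the two control values also give cost $1$. In (D), with $s_k=1-u(t_k)/2\in\{\pm1/2\}$,
\[
\mathfrak J(u)=1+\sum_{k=0}^{N-1}\E\big[(e^{hs_k}-1-hs_k)\,\phi(t_k,x(t_k))\big].
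\]
The first factor is $h^2/8+O(h^3)$, and $\E\cos x(t_k)\ge1-3T/2=5/8$. Hence $\inf\mathfrak J\ge1+c_0h$. Both the convexification gap and the discretization error are at least $c_0h$.
\end{example}

\begin{example}[Assumption (A3) cannot be dropped]
Let $n=2$, $d=1$, $T=1$, $\xi=0$ and $U=\{-1,1\}$. Take $\varphi=0$ and
\[
dx_1=dw,\qquad dx_2=-\tfrac12\sin x_1\,dt+\cos x_1\,dw,\qquad l=v\sin(x_2-\sin x_1).
\]
In continuous time $x_2=\sin x_1$, so the optimal cost is $0$. In (D), the variable $\eta_k=x_2(t_k)-\sin x_1(t_k)$ satisfies
\[
\eta_{k+1}-\eta_k=\tfrac12\sin w(t_k)\,\big(w_h(t_k)^2-h\big)+r_k,
\]
where $|r_k|\le|w_h(t_k)|^3$ and $\E\{r_k\mid\mathfrak F_{t_k}\}=O(h^2)$. Thus $\|\eta_k\|_4\le C\sqrt h$, and $\|\eta_k\|_2\ge c_0\sqrt h$ for $t_k\ge1/2$. By H\"older's inequality, $\E|\sin\eta_k|\ge c_0\sqrt h$ for these $k$. The optimal cost of (D) is therefore $-h\sum_k\E|\sin\eta_k|\le-c_0\sqrt h$.
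\end{example}

\begin{example}[Lipschitz data are not enough]
Let $dx=dw$, $\xi=0$, $U=\R$, $\varphi=0$ and $l=\min\{|x-v|,1\}$. Assumptions (A1) and (A3) hold. The optimal cost of (C) is $0$. A held control cannot follow the Brownian increments within a step, so the optimal cost of (S) is at least $c_0\sqrt h$.
\end{example}

\section{Application}\label{sec:app}

Consider a production and consumption problem in which the choices are indivisible. Let $x(t)$ be the logarithm of an investor's capital, with a deterministic initial value $x_0$. The investor selects a pair $v=(\iota,\beta)$, consisting of a technology and a consumption rate, from a finite menu $U$. The capital evolves by
\[
dx=\big(p(x,\iota)-\beta-\tfrac12s(x,\iota)^2\big)\,dt+s(x,\iota)\,dw,
\]
where $p$ is the return net of depreciation and $s$ is the risk. The aim is to maximize
\[
\E\int_0^T\Psi(x(t),\beta(t))\,dt+\E\psi(x(T))-\gamma\operatorname{Var}\psi(x(T)),\qquad\gamma\ge0.
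\]

Suppose that $p,s,\Psi,\psi$ are bounded and have bounded Lipschitz derivatives in $x$. Then (A1) and (A2) hold with
\[
l=-\Psi,\qquad\varphi(x,\mu)=-\psi(x)+\gamma\Big(\psi(x)-\int\psi\,d\mu\Big)^2.
\]
Suppose also that $s(x_0,\iota)\ne0$ for one technology on the menu, so that (A3)(b) holds. The other technologies may be riskless.

By Theorem \ref{thm:main}, an investor who revises the decision only at the dates $t_k$, after an initial randomization, loses $O(h^{1-\varepsilon})$ compared with continuous revision. The discrete model \eqref{discrete} gives the optimal reward to the same accuracy. So does the model in which drift, variance and running reward range over the convex hull of the menu.

\section{Conclusions}

We have estimated the hidden convexity of discrete-time mean-field systems with controlled diffusion. For Gaussian noise, in Setting \ref{setting} and under (A1)--(A3), the results are as follows:
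\begin{itemize}
\item The discrete, sampled and continuous systems and their convexifications attain the same marginal laws and costs up to $O(h^{1-\varepsilon})$, for every $\varepsilon>0$.
\item The exponent is optimal up to $\varepsilon$, and neither the $C^{1,1}$ condition nor the condition at the initial time can be omitted.
\end{itemize}
Whether $\varepsilon$ can be removed remains open. The proof uses Gaussian increments in an essential way, and it does not determine the order for other noises, such as those of multidimensional binomial trees. Unbounded coefficients and dependence on the law of the control are further directions.

\end{document}
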